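# Nonsingular Information Is Not Enough: Minimax Rates for Partially Linear Single-Index Models with Many Covariates

Claude

*Autonomous unpublished manuscript*

In a generalized partially linear single-index model, the transformed mean of $Y$ is $\eta_0(\alpha_0^TX)+\beta_0Z$. For a fixed number $p$ of index covariates, a nonsingular information matrix leads to root-$n$ estimation of $\beta_0$, even when $Z$ is a function of $X$. We ask how far this extends when $p$ grows. Let $X$ be standard normal, let $Z$ be bounded and uncorrelated with $X$, let $\eta_0$ have Hölder smoothness $s>1$ and mean slope bounded away from zero, and let the information be uniformly nonsingular. For $p\le n$ we construct a known design on which no estimator improves on the rate
$$n^{-1/2}+(p^{1/2}/n)^{s/(s+1)}.$$
The bound holds for normal, logistic, probit and Poisson regression. For the identity link we attain it on every known design in the class. If the law of $Z$ given $X$ is unknown and $p=n^\gamma$, $0<\gamma<1$, a third term $(p/n)^{(s+1)/2}$ appears. For the identity link the three terms then give the exact minimax exponent.

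KEY WORDS: Hermite Polynomials; Information Bound; Minimax Lower Bound; Semiparametric Regression; Single-Index Models; Stein's Equation.

## 1 INTRODUCTION

### 1.1 Motivation

Carroll, Fan, Gijbels & Wand (1997; CFGW below, cited by the numbering of their April 1995 manuscript) modeled heart disease through an index of age, blood pressure and cholesterol, together with an offset for smoking. Suppose that an analyst wants the offset to represent a cohort effect instead, so that $Z$ is a function of age. If $X$ entered through an unrestricted function, the coefficient of $Z$ would not be identified. In the single-index model it can be, because $Z$ need only vary given the index. The limiting variance in Theorem 5 of CFGW requires no more than a nonsingular information matrix $\mathbf Q$.

CFGW conclude that the parametric parts are estimable at the parametric rate, and they recommend the model because its effective number of parameters grows slowly with $p$. Their theory keeps $p$ fixed. We show that when $p$ grows, $\mathbf Q$ can remain well conditioned while no estimator is root-$n$ consistent, and we find the rate that replaces $n^{-1/2}$.

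For twice differentiable $\eta_0$, the case considered by CFGW, the minimax rates in the class of Section 1.2 are as follows. The entries are for the identity link, and those in the last column hold up to factors $n^{o(1)}$.

| Dimension | Law of $Z$ given $X$ known | Law of $Z$ given $X$ unknown |
|---|---|---|
| $p\le n^{1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{1/2}\le p\le n^{5/7}$ | $p^{1/3}n^{-2/3}$ | $p^{1/3}n^{-2/3}$ |
| $p=n^\gamma$, $5/7\le\gamma<1$ | $p^{1/3}n^{-2/3}$ | $(p/n)^{3/2}$ |

### 1.2 The Models

We observe $n$ independent copies of $(X,Z,Y)$, with $X\in\mathbb R^p$ and $Z$ scalar, satisfying
$$g\{E(Y\mid X,Z)\}=\eta_0(\alpha_0^TX)+\beta_0Z,\qquad |\alpha_0|=1, \tag{1}$$
for a known link $g$. Put
$$U=\alpha_0^TX,\qquad f(x)=\eta_0(\alpha_0^Tx),\qquad \zeta(x)=E(Z\mid X=x),\qquad \lambda=E\eta_0'(U).$$
The law of $(X,Z)$ is called the *design*. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product. Fix $s>1$ and a sufficiently large constant $L$.

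**Condition 1:**

(i) $X\sim N(0,I_p)$, $|Z|\le L$ and $E(XZ)=0$.

(ii) $\eta_0$ and its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and the last of these is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

(iii) $|\lambda|\ge1/L$ and $E\operatorname{var}(Z\mid U)\ge1/L$.

(iv) $|\beta_0|\le L$ and $E(Y^4\mid X,Z)\le L$.

Condition 1 makes $\mathbf Q$ well conditioned, uniformly in $p$. Indeed, when the quasilikelihood weights are bounded above and below, the quadratic form of $\mathbf Q$ at $(v,t)$, $v\perp\alpha_0$, is comparable to the minimum over functions $q$ of $\|\Xi\|^2$, where $\Xi=\eta_0'(U)v^TX+tZ-q(U)$. Since $E(\Xi\,v^TX)=\lambda|v|^2$, we have
$$\|\Xi\|\ge\max\{|v|/L,\ |t|L^{-1/2}-L|v|\}\ge c(|v|+|t|). \tag{2}$$

The upper bounds use only Condition 1 and the identity link. The lower bounds hold for any link, even when the distribution of $Y$ is completely specified as follows.

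**Condition 2:** Given $(X,Z)$, $Y$ has a known positive density or mass function $\phi(y\mid m)$ with mean $g^{-1}(m)$, where $m$ is the right side of (1). For $|m|\le2$, the function $\phi$ is infinitely differentiable in $m$ and has bounded fourth moment, and for each $j\ge0$
$$\sup_{|m|,|m'|\le2}\int\{\partial_m^j\phi(y\mid m)\}^2/\phi(y\mid m')\,dy<\infty .$$

This covers normal, logistic, probit and Poisson regression.

For fixed $p$, efficient estimation in (1) is well understood (CFGW; Liang, Liu, Li & Tsai, 2010). Xia, Tong & Li (1999) treat covariates that occur in both parts of the model. Work with growing $p$ has sought sufficient conditions for root-$n$ inference, usually under sparsity. See Zhang, Wang, Zhu & Liang (2012), Eftekhari, Banerjee & Ritov (2021) and Cui, Guo & Zhang (2024). For smooth parametric estimating equations without sparsity, Lin, Su, Mou, Ding & Wainwright (2024) show that the jackknife extends root-$n$ inference from about $p=n^{1/2}$ to about $p=n^{2/3}$.

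The closest minimax result is that of Gu, Yin, Cai & Fan (2026). For the partially linear model with unrestricted $\zeta$, they obtain the rate $n^{-1/2}+\delta_{\rm appr}+\delta_{\rm stoc}^2$, in terms of the approximation and stochastic errors of a learner for $f$. They prove it optimal when only those errors are specified. Their result requires $E\operatorname{var}(Z\mid X)$ to be bounded below, and for a single-index class $\delta_{\rm stoc}^2$ is at least of order $p/n$. We allow $\operatorname{var}(Z\mid X)=0$. For $s\ge2$ and $1/2<\gamma<1$, our rate is faster than $p/n$ by a power of $n$.

That a finite information bound need not be attainable was shown in other problems by Ritov & Bickel (1990). Koltchinskii & Zhilova (2021) found the rate $n^{-1/2}+(p/n)^{s/2}$ for $s$-smooth functionals of a normal mean. That rate leaves $n^{-1/2}$ at the same dimension as ours, but is different beyond it. We know of no earlier lower bound of order $(p^{1/2}/n)^{s/(s+1)}$ for (1).

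### 1.3 Outline

Section 2 describes the estimators. Section 3 gives the theory for a known design, and Section 4 the theory for an unknown one. Section 5 discusses the scope of the results. Proofs are in the appendix (Section 6).

## 2 ESTIMATION

Throughout this section $g$ is the identity.

### 2.1 An Estimating Equation Free of $\eta_0$

Let $\partial_v$ be the derivative in direction $v$, and let $\partial_v^*=v^Tx-\partial_v$ be its adjoint under $N(0,I_p)$. For a unit vector $\alpha$ put
$$N=\sum_{j=1}^p\partial_{e_j}^*\partial_{e_j},\qquad A_\alpha=N-\partial_\alpha^*\partial_\alpha .$$
In coordinates whose first axis is $\alpha$, products of Hermite polynomials are eigenfunctions of both operators. The eigenvalue of $N$ is the total degree, and that of $A_\alpha$ is the degree in the last $p-1$ coordinates. Thus $A_\alpha$ annihilates exactly the functions of $\alpha^Tx$, and for every polynomial $h$
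$$E\{(Y-\beta_0Z)\,A_{\alpha_0}h(X)\}=0. \tag{3}$$
This is a weak form of the fact that $\nabla f$ is parallel to $\alpha_0$, which also underlies average derivative estimation (Härdle & Stoker, 1989).

The advantage of (3) is that it is only quadratic in $\alpha_0$. By Condition 1(i) and the identity of Brillinger (1983), $b=E(XY)$ equals $\lambda\alpha_0$. The bilinear operator
$$B(v_1,v_2)=(v_1^Tv_2)N-\partial_{v_1}^*\partial_{v_2}$$
satisfies $B(b,b)=\lambda^2A_{\alpha_0}$. Two independent sample means of $XY$ therefore give an unbiased estimate of $\lambda^2A_{\alpha_0}$.

We split the sample into a fixed number of equal parts. Each step uses parts not used before, and each symbol $\hat b$, with or without a subscript, is the mean of $XY$ over a new part. We write $F_{\le J}$ for the projection of $F$ on polynomials of degree at most $J$, and $F_{>J}=F-F_{\le J}$. Finally, put
$$d=\max(p,n^{1-1/s}),\qquad J_*=\lceil(n/d^{1/2})^{2/(s+1)}\rceil .$$

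### 2.2 Details for a Known Design

**STEP 0:** Set $\Lambda=C_*J_*d/n$, where $C_*$ is a large constant depending on $s$ and $L$.

**STEP 1:** Set $\alpha^\circ=\hat b/|\hat b|$ and $h=\Lambda(\Lambda+A_{\alpha^\circ})^{-1}\zeta_{\le J_*}$.

**STEP 2:** Form the weight $w=Z-\zeta_{\le J_*}(X)+B(\hat b_1,\hat b_2)h(X)$.

**STEP 3:** On the last part of the sample, compute $\hat\beta=\sum w_iY_i/\sum w_iZ_i$.

The function $\eta_0$ is never estimated.

### 2.3 Details for an Unknown Design

We cannot estimate $\zeta$, but we can find a function that has nearly the same correlations with all single-index polynomials. This is a form of the balancing idea of Hirshberg & Wager (2021) and Gu et al. (2026).

**STEP 0:** Choose $\varepsilon>0$ small enough that $J_0=\lfloor n^{1-2\varepsilon}/d\rfloor\to\infty$. Set $K=\lceil1/\varepsilon\rceil$, $\Lambda=\log^3n$ and $M=\log^4n$.

**STEP 1:** Let $\mathcal D$ be a minimal $1/n$-net, in $L_2$, of the unit-norm functions $q(\alpha^Tx)$ with $q$ a polynomial of degree at most $J_*$. For $\chi\in\mathcal D$, let $\hat z_\chi$ be the median of the means of $Z\chi(X)$ over $k=\lceil16\log(n|\mathcal D|)\rceil$ blocks. With $\tau=C_*(k/n)^{1/2}$, minimize
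$$\Big\|\sum c_\chi\chi\Big\|^2-2\sum c_\chi\hat z_\chi+4\tau\sum|c_\chi|. \tag{4}$$
Let $\hat\zeta$ be the best $L_2$ approximation to the minimizing function among combinations of at most $n^3$ elements of $\mathcal D$ whose coefficients have no larger $\ell_1$ norm.

**STEP 2:** List $e_1$ and the directions that occur in $\hat\zeta$. For each listed direction $\alpha$, estimate $b^T(I-\alpha\alpha^T)b$ by a median of $\lceil40\log n\rceil$ independent products $\bar b_1^T(I-\alpha\alpha^T)\bar b_2$ of block means of $XY$. Let $\alpha^\circ$ have the smallest estimate, $\hat t$. Put
$$J=\lfloor\min(J_*,\ \log^2n/\hat t_+)\rfloor,\qquad h=\Lambda(\Lambda+A_{\alpha^\circ})^{-1}\hat\zeta_{\le J},$$
$$w=M\{Z-\hat\zeta(X)\}+\hat\zeta_{>J}(X)+B(\hat b_1,\hat b_2)h(X).$$

**STEP 3:** Set $\tilde\alpha=\hat b/|\hat b|$ and $T=\tilde\alpha^TX$. Let $\hat\delta_l=(I-\tilde\alpha\tilde\alpha^T)\hat b_{2+l}/\tilde\alpha^T\hat b_0$ for $l=1,\dots,K$, and
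$$\hat S=\sum_{l=0}^K\frac1{l!}\,\partial^*_{\hat\delta_1}\cdots\partial^*_{\hat\delta_l}\,\partial_{\tilde\alpha}^{\,l}.$$
For $F$ a linear combination of $Y$ and $Z$, let $\hat\Pi F=\sum_{j\le J_0}\hat F_jH_j(T)$. Here the $H_j$ are the orthonormal Hermite polynomials, and the $\hat F_j$ are the means of $FH_j(T)$ over one new part.

**STEP 4:** With the average taken over the last part, put
$$\Psi(F)=\operatorname{ave}\{wF-MZ\,\hat S\hat\Pi F(X)\}+M\langle\hat\zeta,\hat S\hat\Pi F\rangle,\qquad \hat\beta=\Psi(Y)/\Psi(Z).$$

Step 3 estimates the terms of a Taylor series from independent samples. This is a familiar device in functional estimation; see, for example, Chang & Kuchibhotla (2026).

## 3 MINIMAX THEORY: KNOWN DESIGN

Define
$$\rho_n=n^{-1/2}+(p^{1/2}/n)^{s/(s+1)}.$$
Positive constants $c,C$ do not depend on $n$, $p$ or the parameters. Infima are over all estimators.

**Theorem 1:** Assume Condition 2. For all large $n$ and all $p\le n$, there is a design such that
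$$\inf_{\hat\beta}\sup P(|\hat\beta-\beta_0|\ge c\rho_n)\ge1/4 ,$$
where the supremum is over the $(\alpha_0,\beta_0,\eta_0)$ that satisfy Condition 1 with this design. When $p\ge n^{1-1/s}$, one may take $Z=\cos(\omega X_1)$ with $\omega=(n/p^{1/2})^{1/(s+1)}$.

**Theorem 2:** Let $g$ be the identity and $p\le n$. The estimator of Section 2.2 satisfies $\hat\beta-\beta_0=O_P(\rho_n)$, uniformly over all laws satisfying Condition 1.

Thus, for the identity link, $\rho_n$ is the minimax rate for the least favorable known design, with no logarithmic gap. Root-$n$ estimation is possible on all such designs if and only if $p=O(n^{1-1/s})$.

**Remark 1:** The exponent has a simple explanation. Let $\alpha_0$ lie at distance $1/\omega$ from $e_1$, in an unknown direction. The function $\eta_0$ may contain a ripple $\omega^{-s}\cos(\omega U)$. Averaged over the unknown direction, this ripple looks like a multiple of $Z$. To separate the two, one must detect the inner product of two parallel vectors in $\mathbb R^{p-1}$. One is the displacement of $\alpha_0$, of length $1/\omega$. The other is the change that this displacement makes in the ripple, of length $\omega^{-s}$. Their inner product is observed with noise of order $p^{1/2}/n$, so the ripple is hidden when $\omega^{-s-1}\le p^{1/2}/n$.

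If $Z$ varies given $X$ and $\zeta$ is known, the weight $Z-\zeta(X)$ gives a root-$n$ estimator for the identity link. The next result shows that the variance promised by $\mathbf Q$ can still be out of reach.

**Theorem 3:** Let $g$ be the identity and the errors $N(0,1)$. Suppose that $p\le n$ and $p/n^{1-1/s}\to\infty$, and fix $\nu\in(0,1]$. There are known designs with $\operatorname{var}(Z\mid X)=\nu$, and sets of parameters satisfying Condition 1, with the following properties.

(a) Throughout these sets, the variance for $\beta_0$ given by $\mathbf Q$ is at most $1/(\nu+c_0)$, where $c_0>0$ does not depend on $\nu$.

(b) Over these sets, $\displaystyle\liminf_{n\to\infty}\,\inf_{\hat\beta}\sup\, nE(\hat\beta-\beta_0)^2\ge1/\nu$.

**Remark 2:** The number $1/\nu$ is what the formula in Theorem 3 of CFGW gives when $f$ is an unrestricted function of $X$. On these sets, the whole gain that $\mathbf Q$ attributes to the single-index assumption is lost. For small $\nu$ the gain lost is an arbitrarily large factor.

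## 4 MINIMAX THEORY: UNKNOWN DESIGN

Now the law of $Z$ given $X$ is restricted only by Condition 1.

**Theorem 4:** Let $p=\lfloor n^\gamma\rfloor$, where $0<\gamma<1$.

(a) Under Condition 2, for all large $n$,
$$\inf_{\hat\beta}\sup P\big[|\hat\beta-\beta_0|\ge c\{\rho_n+(p/n)^{(s+1)/2}(\log n)^{-s/2}\}\big]\ge1/4,$$
where the supremum is over all designs and parameters satisfying Condition 1.

(b) If $g$ is the identity, the estimator of Section 2.3 satisfies, uniformly under Condition 1,
$$\hat\beta-\beta_0=O_P\big[n^{2s\varepsilon}\{\rho_n+(p/n)^{(s+1)/2}\}\big].$$

Since $\varepsilon$ can be arbitrarily small, the minimax exponent for the identity link is
$$\min\Big\{\frac12,\ \frac{s(2-\gamma)}{2(s+1)},\ \frac{(s+1)(1-\gamma)}2\Big\}.$$
It changes form at $\gamma=1-1/s$ and at $\gamma=(s^2+1)/(s^2+s+1)$.

**Remark 3:** Ignorance of $\zeta$ does not affect the exponent before the second of these points. The two nonparametric terms have different sources. In Theorem 1 the design is known and $\eta_0$ is not. In the example that gives the last term, $\eta_0$ is known and $\operatorname{var}(Z\mid X)\ge1/2$, but $\zeta$ carries a weak ripple in the unknown direction $\alpha_0$.

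## 5 DISCUSSION

Our results do not contradict CFGW, whose limits keep the dimension and the distribution fixed. They limit any extension that is uniform over the parameters and allows $p$ to grow. Under two derivatives and a uniformly nonsingular information matrix, no method can carry root-$n$ consistency past $p$ of order $n^{1/2}$.

The lower bounds pass to every larger model, including models with correlated or non-normal covariates. The upper bounds are proved only for the identity link, normal $X$ and $E(XZ)=0$. We have not shown that the rates are attainable for the logistic link, nor removed the factor $n^{2s\varepsilon}$ from Theorem 4(b). The estimators establish what is statistically possible, and we make no claim that they can be computed quickly.

## 6 APPENDIX

### 6.1 Proofs of Theorems 1 and 3

Let $p\ge2$, let $\omega$ be large, and let $0\le\nu\le1$. Write $X=(X_1,V)$, and take
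$$Z=\cos(\omega X_1)+\nu^{1/2}\epsilon,$$
where $\epsilon$ is an independent random sign. Since $\zeta$ is even, $E(XZ)=0$.

Give $\delta$ the prior $N(0,\sigma^2I_{p-1})$, with $\sigma^2=1/\{(p-1)\omega^2\}$ and density $\pi$. For $|t|\le\omega^{-s}$, use the linear predictor
$$m=\sin S+t\{e^{1/2}\cos(\omega S)-Z\},\qquad S=X_1+\delta^TV. \tag{5}$$
With $a=(1+|\delta|^2)^{1/2}$, this is model (1) with
$$\alpha_0=(1,\delta)/a,\qquad \beta_0=-t,\qquad \eta_0(x)=\sin(ax)+te^{1/2}\cos(\omega ax).$$

Call $\delta$ *regular* if $1/2\le\omega^2|\delta|^2\le2$. This fails with probability at most $2e^{-cp}$. For regular $\delta$, the Hölder norm of $\eta_0$ is bounded and $\lambda=ae^{-a^2/2}\ge1/2$. Given $U$, the variable $\omega X_1$ is normal with variance $\omega^2|\delta|^2/a^2\ge1/4$, so that
$$\operatorname{var}\{\cos(\omega X_1)\mid U\}\ge(1-e^{-1/4})^2/2 .$$
Hence Condition 1 holds for regular $\delta$.

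Let $P_t$ be the law of the sample with $\delta$ integrated out, and let $I(t)$ be its Fisher information for $t$. Let $\iota$ be the supremum over $|m|\le2$ of the Fisher information of $\phi(\cdot\mid m)$.

**Lemma A.1:** Uniformly in $|t|\le\omega^{-s}$,
$$I(t)^{1/2}\le(n\iota\nu)^{1/2}+C\{n/p+(n+n^2/p)/\omega^2\}^{1/2}.$$

**Proof:** Write $\ell_i=\partial_m\phi/\phi$ and $\ell_i^{(2)}=\partial_m^2\phi/\phi$, evaluated at observation $i$. Given $\delta$ and the covariates, the pairs $(\ell_i,\ell_i^{(2)})$ are independent, with mean zero and bounded variances. The score of $P_t$ is the posterior mean of $\sum_i\ell_i\{e^{1/2}\cos(\omega S_i)-Z_i\}$.

Split the term in braces as $\Gamma_i(\delta^TV_i)+\Delta_i$, where $\Delta_i$ is its prior mean given the covariates:
$$\Delta_i=\cos(\omega X_{i1})\big[\exp\{\tfrac12-|V_i|^2/(2p-2)\}-1\big]-\nu^{1/2}\epsilon_i .$$
Then $E\Delta_i^2\le\nu+C/p$, and so $\|\sum\ell_i\Delta_i\|^2\le n\iota(\nu+C/p)$.

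The function $\Gamma_i$ has mean zero under $N(0,\sigma^2|V_i|^2)$, and $|\Gamma_i'|\le2\omega$. With $G$ drawn from this normal law, put
$$\psi_i(x)=-\int_0^1E_G\,\Gamma_i'\{ux+(1-u^2)^{1/2}G\}\,du .$$
This is the standard solution of the equation of Stein (1986), and it satisfies
$$\sigma^2|V_i|^2\psi_i'(x)-x\psi_i(x)=\Gamma_i(x),\qquad|\psi_i|\le2\omega. \tag{6}$$

Fix the data, let $\mathcal L(\delta)$ be the likelihood, and consider the vector field
$$\mathbf v(\delta)=\sigma^2\sum_i\ell_i\,\psi_i(\delta^TV_i)\,V_i .$$
The field $\pi\mathcal L\mathbf v$ is smooth and has Gaussian decay in $\delta$. Its divergence integrates to zero, so $\operatorname{div}(\pi\mathcal L\mathbf v)/(\pi\mathcal L)$ has posterior mean zero.

Write $m_i'$ for the derivative of (5) in $S$, and note that $|m_i'|\le3$. By (6) and the identity $\partial_m\ell_i+\ell_i^2=\ell_i^{(2)}$, the last ratio equals $\sum_i\ell_i\Gamma_i+R$, where
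$$R=\sigma^2\sum_i\ell_i^{(2)}m_i'\psi_i|V_i|^2+\sigma^2\sum_{i\ne j}\ell_i\ell_j\,\psi_im_j'\,V_i^TV_j .$$
Thus $\sum\ell_i\Gamma_i$ has the same posterior mean as $-R$. Conditioning on $\delta$ and the covariates, and using $E|V_i|^4\le Cp^2$ and $E(V_i^TV_j)^2=p-1$, we find
$$ER^2\le C\sigma^4\omega^2(np^2+n^2p)\le C(n+n^2/p)/\omega^2 .$$
Conditional expectation does not increase the $L_2$ norm, and the lemma follows. ∎

**Proof of Theorem 1:** If $p<n^{1-1/s}$, then $\rho_n\le2n^{-1/2}$. Take $Z$ to be an independent random sign, $\eta_0=\sin$ and $\beta_0=\pm cn^{-1/2}$. The two-point argument gives the claim.

Otherwise take $\nu=0$ and $\omega^{s+1}=n/p^{1/2}$. Then $\rho_n\le2\omega^{-s}$ and $\omega^2\le n$. Since $p\le n$, Lemma A.1 gives
$$I(t)\le Cn^2/(p\omega^2)=C\omega^{2s}.$$
The total variation distance between $P_t$ and $P_{-t}$ is at most $|t|\sup I^{1/2}$. This is at most $1/4$ for $t=c\omega^{-s}$ with $c$ small. For any estimator, the average over the two mixtures of $P(|\hat\beta-\beta_0|\ge t)$ is then at least $3/8$. Discarding the irregular $\delta$ changes this by $o(1)$. ∎

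**Proof of Theorem 3:** Choose $\omega$ with $n/p=o(\omega^2)$ and $\omega^2=o(n^{1/s})$. Use the parameters (5) with $\delta$ regular and $|t|\le\omega^{-s}$.

The information for $\beta_0$ given by $\mathbf Q$ is
$$\min_{q,v}\|Z-q(U)-\eta_0'(U)v^TX\|^2 .$$
This equals $\nu$ plus the same minimum with $\cos(\omega X_1)$ in place of $Z$. By (2) it is at least $\nu+c_0$, which proves (a).

Here $\iota=1$, so Lemma A.1 gives $\sup I(t)\le n\nu\{1+o(1)\}$. Give $t$ the cosine-squared prior on $[-\omega^{-s},\omega^{-s}]$, whose Fisher information is $C\omega^{2s}=o(n)$. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the prior information and the mean of $I(t)$. The risk is therefore at least $\{1-o(1)\}/(n\nu)$. We may truncate estimators to $[-1,1]$, and then the irregular $\delta$ contribute $O(e^{-cp})=o(1/n)$. This proves (b). ∎

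### 6.2 Proof of Theorem 2

Reflecting $\eta_0$ and $\alpha_0$ if necessary, assume $\lambda>0$. Write $A=A_{\alpha_0}$, and let $\mathsf P$ denote conditional expectation given $U$, which is the projection on the kernel of $A$. We use four preliminary facts.

First, the definitions of $d$ and $J_*$ give, for $p\le n$,
$$J_*^{-s/2}\asymp(J_*d)^{1/2}/n\asymp\rho_n,\qquad J_*d/n\ge1,\qquad J_*d^{1/2}/n=O(n^{-c}). \tag{7}$$

Second,
$$\|f_{>J}\|\le CJ^{-s/2}. \tag{8}$$
To see this, smooth $\eta_0$ with a kernel of order $k=\lceil s\rceil$ and bandwidth $J^{-1/2}$. The uniform error is $O(J^{-s/2})$, and the smoothed function has $k$th derivative $O(J^{(k-s)/2})$. Since $H_j'=j^{1/2}H_{j-1}$, its Hermite tail beyond degree $J$ is at most $CJ^{-k/2}$ times the norm of that derivative.

Third, $\xi=\hat b-b$ has mean zero and covariance at most $CI/n$, and $\operatorname{var}(|\xi|^2)\le C(p/n^2+p^2/n^3)$. Since $d\to\infty$, with probability tending to one
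$$|\hat b-b|^2\le Cd/n. \tag{9}$$

Fourth, let $h$ have degree at most $J$ and let $e\perp\alpha_0$ be a unit vector. On the Hermite basis, $\partial_e^*\partial_e$ multiplies by the degree in direction $e$, and $\partial_e\partial_e^*$ by that degree plus one. Hence
$$\|\partial_e^*\partial_{\alpha_0}h\|^2+\|\partial_{\alpha_0}^*\partial_eh\|^2\le J(\|h\|^2+2\|\partial_eh\|^2). \tag{10}$$
The sum of $\|\partial_eh\|^2$ over an orthonormal basis of $\alpha_0^\perp$ is $\langle h,Ah\rangle$.

**Lemma A.2:** Let $F$ be a polynomial of degree at most $J$, and let $\Lambda\ge1$. Let $\vartheta$ be the sine of the angle between $\alpha^\circ$ and $\alpha_0$, and suppose that $\kappa=J\vartheta^2/\Lambda\le1/20$. Put
$$h=\Lambda(\Lambda+A_{\alpha^\circ})^{-1}F,\qquad D=\langle h,Ah\rangle+\|Ah\|^2/\Lambda .$$
Then $\|h\|\le\|F\|$, and
$$\langle F,Ah\rangle\ge D/2-4\kappa\|F\|^2,\qquad\|F-\mathsf PF\|\le3D^{1/2}+2\kappa^{1/2}\|F\|.$$

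**Proof:** The first claim holds because $A_{\alpha^\circ}\ge0$. Write $\alpha^\circ=\varrho\alpha_0+\vartheta e$, with $e\perp\alpha_0$ a unit vector. Then $A_{\alpha^\circ}=A+E_1-E_2$, where
$$E_1=\vartheta^2(\partial_{\alpha_0}^*\partial_{\alpha_0}-\partial_e^*\partial_e),\qquad E_2=\varrho\vartheta(\partial_{\alpha_0}^*\partial_e+\partial_e^*\partial_{\alpha_0}).$$
The operator $E_1$ commutes with $A$ and $\mathsf P$, and has norm at most $\kappa\Lambda$ on polynomials of degree at most $J$. By (10), $\|E_2h\|^2\le4\kappa\Lambda(D+\|F\|^2)$. Now
$$F=h+(A+E_1-E_2)h/\Lambda. \tag{11}$$
Taking the inner product with $Ah$ gives
$$\langle F,Ah\rangle\ge D-\kappa D-2\{\kappa D(D+\|F\|^2)\}^{1/2}\ge(\tfrac34-5\kappa)D-4\kappa\|F\|^2 .$$

Next apply $I-\mathsf P$ to (11). The nonzero eigenvalues of $A$ are at least one, so $\|h-\mathsf Ph\|\le D^{1/2}$. The four terms have norms at most $D^{1/2}$, $D^{1/2}$, $\kappa D^{1/2}$ and $2\kappa^{1/2}(D^{1/2}+\|F\|)$. Adding them proves the last claim. ∎

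**Lemma A.3:** Let $h$ be fixed, of degree at most $J\le n$, with $\|h\|\le C$ and $\langle h,Ah\rangle\le D$. Put $W=B(\hat b_1,\hat b_2)h-\lambda^2Ah$. Then
$$E\|W\|^2\le CJ(p+D)/n,$$
$$E\langle\zeta,W\rangle^2\le C\{J(1+D)/n+pJ^2/n^2\},\qquad E\langle f,W\rangle^2\le C(D/n+pJ/n^2).$$

**Proof:** With $\xi_l=\hat b_l-b$,
$$W=\lambda B(\xi_1,\alpha_0)h+\lambda B(\alpha_0,\xi_2)h+B(\xi_1,\xi_2)h .$$
For a linear map $\mathcal T$ from $\mathbb R^p$ to $L_2$,
$$E\|\mathcal T\xi_l\|^2\le\frac Cn\sum_j\|\mathcal Te_j\|^2,\qquad E\langle F,\mathcal T\xi_l\rangle^2\le\frac Cn\sup_{|e|=1}\langle F,\mathcal Te\rangle^2 .$$
We have $B(\alpha_0,\alpha_0)=A$ and $\|Ah\|^2\le JD$. For $e\perp\alpha_0$ we have $B(e,\alpha_0)=-\partial_e^*\partial_{\alpha_0}$ and $B(\alpha_0,e)=-\partial_{\alpha_0}^*\partial_e$. By (10), the two linear terms contribute $CJ(p+D)/n$ to the first bound and $CJ(1+D)/n$ to the second. For the bilinear term,
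$$E\|B(\xi_1,\xi_2)h\|^2\le\frac C{n^2}\sum_{i,j}\|B(e_i,e_j)h\|^2\le\frac C{n^2}\{pJ^2+(p+J)J\}\le\frac{CpJ^2}{n^2}.$$
Since $J\le n$, the first two bounds follow.

For the third, choose coordinates with $e_1=\alpha_0$, so that $\partial_{e_i}f=0$ for $i>1$. Then
$$\langle f,B(e_i,e_j)h\rangle=1(i=j)\langle\partial_{e_1}f,\partial_{e_1}h\rangle-1(i=1)\langle\partial_{e_1}f,\partial_{e_j}h\rangle .$$
Recall that $\|\partial_{e_1}f\|\le L$. The squares of these numbers sum to at most $CD$ over the pairs with $i=1$ or $j=1$, and to at most $CpJ$ over all pairs. This gives the third bound. ∎

**Proof of Theorem 2:** Apply the lemmas with $J=J_*$ and $F=\zeta_{\le J}$. The sine of the angle between $\hat b$ and $b$ is at most $|\hat b-b|/\lambda$. By (9), $\kappa\le C/C_*$ with probability tending to one.

Put $x=\|Z-F\|$. By Condition 1(iii) and Lemma A.2,
$$L^{-1/2}\le x+\|F-\mathsf PF\|\le x+3D^{1/2}+2L\kappa^{1/2}.$$
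Thus $x^2+D\ge c$ when $C_*$ is large.

Condition on all but the last part of the sample. Since $Z-F$ is orthogonal to polynomials in $X$ of degree at most $J$,
$$E(wZ)=x^2+\lambda^2\langle F,Ah\rangle+\langle\zeta,W\rangle\ge c(1+D)-o_P(1+D).$$
Here we used both lemmas and (7), and enlarged $C_*$ if necessary. By (3), (8) and Lemma A.3,
$$E\{w(Y-\beta_0Z)\}=\langle\zeta_{>J},f\rangle+\langle f,W\rangle=O_P\{\rho_n(1+D)^{1/2}\}.$$
Finally, $\|Ah\|^2\le\Lambda D$ and Lemma A.3 give $\|w\|^2=O_P\{\Lambda(1+D)\}$, while $\Lambda/n\asymp\rho_n^2$. The sample averages of $wZ$ and $w(Y-\beta_0Z)$ therefore differ from their conditional means by $O_P\{\rho_n(1+D)^{1/2}\}$. Their ratio is $\hat\beta-\beta_0$, and it is $O_P(\rho_n)$. ∎

### 6.3 Proof of Theorem 4(a)

In view of Theorem 1, it suffices to obtain the last term. We perturb both regressions at once, as do Robins, Tchetgen Tchetgen, Li & van der Vaart (2009), and match moments, as do Lepski, Nemirovski & Spokoiny (1999). The bound (13) is a second-moment calculation restricted by overlap, of the kind studied by Bandeira et al. (2022).

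**Construction.** Put
$$r=(p/n)^{1/2},\qquad \omega=C_0(\log n)^{1/2}/r,\qquad a=\omega^{-s},$$
with $C_0$ to be chosen. Fix an integer $k$ with $r^{k+1}\le n^{-2}$. Let $G$ be the cosine of a uniform angle. Choose a polynomial $q$ of degree at most $k$ such that
$$E[\{1+q(G)\}(G+r)^j]=E[\{1-q(G)\}(G-r)^j],\qquad j=0,\dots,k. \tag{12}$$
This is a linear system for the coefficients of $q$. Its matrix tends to the nonsingular matrix $(2EG^{i+j})$, and its right side is $O(r)$. So $q$ exists for large $n$, with coefficients $O(r)$.

Let $\delta$ be uniform on the ball of radius $r$ in $\mathbb R^{p-1}$, and put $\alpha_0=\{(1-|\delta|^2)^{1/2},\delta\}$. The two hypotheses are
$$\eta_0(x)=\sin x+a\cos(\omega x),\qquad\beta_0=\pm ar,$$
$$P(Z=z\mid X)=\tfrac12\{1\pm zq(\cos\omega U)\},\qquad z\in\{-1,1\}.$$
Both satisfy Condition 1. Write $p_{\pm,\alpha}$ for the density of one observation when $\alpha_0=\alpha$, relative to the normal law for $X$. Let $p_0=\tfrac12\phi(y\mid\sin X_1)$. By Condition 2, the chi-squared divergence of $p_{\pm,\alpha}$ from $p_0$ is at most $Cr^2$.

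**The posterior is diffuse.** Let $\mathcal O$ consist of $n-1$ observations with a common $\alpha_0$, each drawn under a specified one of the two hypotheses. Let $\mathcal L_\alpha$ be their likelihood ratio with respect to $p_0$, and let $\bar{\mathcal L}$ be its prior mean. By the Cauchy–Schwarz inequality,
$$E_0(\mathcal L_\alpha\mathcal L_{\alpha'})\le(1+Cr^2)^n\le e^{Cp}.$$
Also, the event $\bar{\mathcal L}\le e^{-p}$ has probability at most $e^{-p}$ under the mixture.

Two independent prior draws are within $ur$ of each other with probability at most $u^{p-1}$. Two posterior draws $\alpha,\alpha'$, together with the data, have density $\mathcal L_\alpha\mathcal L_{\alpha'}/\bar{\mathcal L}$ relative to the product of the two priors and the reference law. Therefore, for a small enough constant $u$,
$$P(|\alpha-\alpha'|\le ur)\le e^{-p}+e^{(C+1)p}u^{p-1}\le2e^{-p}. \tag{13}$$
Let $X$ be independent of $\mathcal O$, and let $|\omega'|\ge\omega/2$. For $C_0$ large, (13) gives
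$$E\big|E(e^{i\omega'\alpha^TX}\mid\mathcal O,X)\big|^2=Ee^{-\omega'^2|\alpha-\alpha'|^2/2}\le Cn^{-4}. \tag{14}$$

**Comparison of the mixtures.** Change the observations from one hypothesis to the other, one at a time. Each change costs, in total variation, at most
$$E\int\big|E(p_{+,\alpha}-p_{-,\alpha}\mid\mathcal O)\big|, \tag{15}$$
where $\mathcal O$ denotes the other observations.

Expand $\phi(y\mid m)$ to order $k$ about $\sin X_1$, using
$$m-\sin X_1=(\sin U-\sin X_1)+a(\cos\omega U\pm rz).$$
The remainder contributes $O(r^{k+1})=O(n^{-2})$ to (15). In the polynomial part, each term of $p_{+,\alpha}-p_{-,\alpha}$ is a product of three factors:

- a derivative $\partial_m^j\phi(y\mid\sin X_1)$, with a bounded coefficient;
- a power of $\sin U-\sin X_1$;
- for some $l\le k$, the difference $\{1+zq(\cos\omega U)\}(\cos\omega U+rz)^l-\{1-zq(\cos\omega U)\}(\cos\omega U-rz)^l$.

By (12), for both values of $z$, the last factor is a trigonometric polynomial in $\omega U$ with no constant term. The polynomial part is thus a sum of a bounded number of terms $c(X_1,y,z)e^{i\omega'U}$. In each of them $|\omega'|\ge\omega/2$, the function $c$ does not depend on $\alpha$, and $\int|c|\,dy\le C$. By (14), the quantity (15) is $O(n^{-2})$.

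The two mixtures are therefore at total variation distance $O(1/n)$. Their values of $\beta_0$ differ by $2ar\asymp(p/n)^{(s+1)/2}(\log n)^{-s/2}$, which proves the claim. ∎

### 6.4 Proof of Theorem 4(b)

Put $r=(d/n)^{1/2}$, and note that $J_0\le r^{-2}\le J_*$. We use the standard fact that if $k$ independent estimates are each accurate with probability at least $3/4$, then their median is accurate with probability at least $1-e^{-k/8}$. Statements about Steps 1 and 2 hold with probability tending to one.

**Analysis of Step 1.** For a unit-norm polynomial $q$ of degree at most $J_*$,
$$\|q(\alpha^TX)-q(\alpha'^TX)\|\le J_*^{1/2}|\alpha-\alpha'| .$$
Hence $\log|\mathcal D|\le C(d+J_*)\log n$ and
$$n^{-1}\le\tau^2\le C(d+J_*)\log n/n=O(n^{-c}).$$
The median bound gives $|\hat z_\chi-\langle\zeta,\chi\rangle|\le\tau$ for all $\chi\in\mathcal D$.

The criterion (4) is then coercive. Let $F=\sum c_\chi\chi$ be its minimizer. The optimality conditions say that $|\hat z_\chi-\langle F,\chi\rangle|\le2\tau$, with $\hat z_\chi-\langle F,\chi\rangle=2\tau\operatorname{sign}(c_\chi)$ whenever $c_\chi\ne0$. Therefore
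$$|\langle\zeta-F,\chi\rangle|\le3\tau,\qquad\langle\zeta-F,F\rangle\ge\tau\sum|c_\chi| .$$
It follows that $\|F\|\le L$ and $\sum|c_\chi|\le Cn^{1/2}$.

Sampling $n^3$ terms with probabilities proportional to $|c_\chi|$ (Maurey's argument) shows that $\|\hat\zeta-F\|\le C/n$. Thus, for every single-index polynomial $\chi$ of degree at most $J_*$,
$$\|\hat\zeta\|\le C,\qquad\langle\zeta-\hat\zeta,\hat\zeta\rangle\ge-C/n,\qquad|\langle\zeta-\hat\zeta,\chi\rangle|\le4\tau\|\chi\|. \tag{16}$$

**Analysis of Step 2.** For a listed direction $\alpha$, let $\vartheta_\alpha$ be the sine of its angle with $\alpha_0$. The quantity estimated is $\lambda^2\vartheta_\alpha^2$. By the median bound and (7), the errors are simultaneously at most
$$C\{\vartheta_\alpha(\log n/n)^{1/2}+d^{1/2}\log n/n\}\le\lambda^2\vartheta_\alpha^2/2+o(1/J_*).$$
Hence $J\vartheta_{\alpha^\circ}^2\le C\log^2n$, and Lemma A.2 applies to $\hat\zeta_{\le J}$ with $\kappa\to0$.

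If $J=J_*$, then $\hat\zeta_{>J}=0$. Otherwise $J\vartheta_\alpha^2\ge c\log^2n$ for every listed $\alpha$. Since $\langle H_j(\alpha^TX),H_j(U)\rangle=(\alpha^T\alpha_0)^j$, in both cases
$$|\langle\hat\zeta_{>J},f\rangle|\le Cn^{1/2}e^{-c\log^2n}\le1/n. \tag{17}$$

**Analysis of Step 3.** Write $\alpha_0=\varrho(\tilde\alpha+\delta)$ with $\delta\perp\tilde\alpha$. By (9), $|\delta|=O_P(r)$. Let $\Pi$ be the projection on polynomials in $T$ of degree at most $J_0$. The binomial expansion of $H_j(U)=(\partial_{\alpha_0}^*)^j1/(j!)^{1/2}$ gives
$$f_{\le J_0}=\sum_{l\ge0}\frac1{l!}(\partial_\delta^*)^l\,\partial_{\tilde\alpha}^{\,l}\,\Pi f. \tag{18}$$
For $v_1,\dots,v_l\perp\tilde\alpha$, $l\ge1$, and a polynomial $q(T)$ of degree at most $J_0$,
$$\|\partial_{v_1}^*\cdots\partial_{v_l}^*\partial_{\tilde\alpha}^{\,l}q\|\le(l!)^{1/2}|v_1|\cdots|v_l|\,J_0^{(l-1)/2}\|q'\|,\qquad\|q'\|\le J_0^{1/2}\|q\|. \tag{19}$$
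For $q=\Pi f$ we have $\|q'\|\le L$. Since $rJ_0^{1/2}\le n^{-\varepsilon}$, the terms of (18) with $l>K$ total $O_P(1/n)$.

Given $\tilde\alpha$ and $\hat b_0$, the $\hat\delta_l$ are independent. Their common mean is $\delta\{1+O_P(n^{-1/2})\}$, their covariances are $O_P(1/n)$ in operator norm, and $|\hat\delta_l|=O_P(r)$. By (19), $\hat S-I$ has norm $O_P(n^{-\varepsilon})$ on the range of $\Pi$.

Now pair each term of $\hat S\Pi f$ with $\zeta-\hat\zeta$. The result is multilinear in the $\hat\delta_l$. By (19), it is linear in any one of them with a coefficient vector of length $O_P(1)$, and that vector is independent of the chosen $\hat\delta_l$. Replacing the $\hat\delta_l$ by their means one at a time, and then the means by $\delta$, we get
$$\langle\zeta-\hat\zeta,\hat S\Pi f-f_{\le J_0}\rangle=O_P(n^{-1/2}).$$

Put $Y_0=Y-\beta_0Z$. Given $\hat S$ and $\hat\zeta$, the quantity $\langle\zeta-\hat\zeta,\hat S(\hat\Pi Y_0-\Pi f)\rangle$ is a centered sample mean of $Y_0q(T)$, for a polynomial $q$ with $\|q\|=O_P(1)$. So it too is $O_P(n^{-1/2})$. Applying (16) to $f_{\le J_*}-f_{\le J_0}$, and (8) to $f_{>J_*}$, we obtain
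$$\langle\zeta-\hat\zeta,f-\hat S\hat\Pi Y_0\rangle=O_P(\tau J_0^{-s/2}+\rho_n). \tag{20}$$

Since $J_0\le n$, both $\hat\Pi Y_0$ and $\hat\Pi Z$ have norm $O_P(1)$. As $\hat\Pi Z$ is a single-index polynomial, (16) also gives
$$M\langle\zeta-\hat\zeta,\hat S\hat\Pi Z\rangle=O_P\{M(\tau+n^{-\varepsilon})\}=o_P(1). \tag{21}$$

**Analysis of Step 4.** Condition on all but the last part of the sample. Put $x=\|Z-\hat\zeta\|$ and $y=\|\hat\zeta_{>J}\|$, and let $D$ and $W$ be as in the lemmas. By Condition 1(iii) and Lemma A.2,
$$L^{-1/2}\le x+y+3D^{1/2}+o(1).$$
By (16), (21) and both lemmas,
$$E\Psi(Z)\ge Mx^2+y^2+\lambda^2D/2-x\{y+\lambda^2(\Lambda D)^{1/2}\}-o_P(1+D).$$
Since $M/\Lambda\to\infty$, the cross terms are absorbed by the squares, and
$$E\Psi(Z)\ge c(1+D)-o_P(1+D).$$

By (3), (17), (20) and Lemma A.3,
$$\begin{aligned}E\Psi(Y_0)&=M\langle\zeta-\hat\zeta,f-\hat S\hat\Pi Y_0\rangle+\langle\hat\zeta_{>J},f\rangle+\langle W,f\rangle\\&=O_P\{M(\tau J_0^{-s/2}+\rho_n)(1+D)^{1/2}\}.\end{aligned}$$
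Also $\|w\|^2=O_P\{M^2(J_*d/n)(1+D)\}$, and $Z$ is bounded. By (7), the sampling errors of $\Psi(Z)$ and $\Psi(Y_0)$ are $O_P\{M\rho_n(1+D)^{1/2}\}$. Because $\Psi$ is linear,
$$\hat\beta-\beta_0=\Psi(Y_0)/\Psi(Z)=O_P\{M(\tau J_0^{-s/2}+\rho_n)\}.$$

It remains to bound
$$\tau J_0^{-s/2}\le Cn^{s\varepsilon}(\log n)^{1/2}\{r^{s+1}+(J_*/n)^{1/2}r^s\}.$$
The second term in braces is at most $(J_*/n)^{1/2}r\asymp\rho_n$. The first equals $(p/n)^{(s+1)/2}$ if $d=p$, and is at most $n^{-1/2}$ otherwise. The logarithmic factors are $o(n^{s\varepsilon})$, and the proof is complete. ∎
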